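# Elastic-Mode Algorithms for Conic Complementarity Constraints: Finite Termination Characterizes Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anitescu, Tseng, and Wright proved that, near a feasible point satisfying MPEC-LICQ, second-order points of the elastic-mode formulation become exactly complementary at a finite value of the penalty parameter, although the penalty is smooth. We ask for which closed convex cones $K\subset\mathbb R^m$ this remains true when $K$ replaces the nonnegative orthant, and show that they are exactly the polyhedral cones. For each nonpolyhedral $K$ we construct a problem with a $C^\infty$ objective, no further constraints, and a unique solution, for which no global minimizer of the penalized problem is ever feasible. The same objective defeats every penalty that has a locally Lipschitz gradient, is nonnegative on $K\times K^*$, and vanishes at complementary pairs. A lack of multipliers does not explain the result: we give a nonpolyhedral cone for which every local minimizer of a $C^2$ function over the complementary pairs is a KKT point.

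**Key words.** Complementarity constraints, elastic mode, exact penalty, finite termination, polyhedral cone.

**AMS subject classifications** 90C30, 90C33, 49M37, 52A20

## 1. Introduction

Let $K\subset\mathbb R^m$ be a closed convex cone, let $K^*=\{v : u^Tv\ge0 \text{ for all } u\in K\}$ be its dual, and let
$$M=\{(u,v)\in K\times K^* : u^Tv=0\}.$$
We study the following mathematical program with equilibrium constraints (MPEC) in the variable $x=(u,v,w)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^l$:
$$\min_x\ f(x)\quad\text{subject to}\quad g(x)\ge0,\quad h(x)=0,\quad (u,v)\in M. \tag{1}$$
The functions $f$, $g$, and $h$ are of class $C^2$. We call (1) *basic* if $g$, $h$, and $w$ are absent.

The elastic mode keeps the two convex cone constraints and penalizes the others:
$$\begin{aligned}\mathrm{PF}(c):\quad \min_{x,\zeta}\ & f(x)+c\zeta+c\,u^Tv\quad\text{subject to}\\ & g(x)\ge-\zeta\mathbf 1,\quad -\zeta\mathbf 1\le h(x)\le\zeta\mathbf 1,\quad \zeta\ge0,\quad u\in K,\quad v\in K^*.\end{aligned}\tag{2}$$
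For basic problems we omit $\zeta$.

When $K=\mathbb R^m_+$, penalties of this kind were analyzed by Anitescu [1], Hu and Ralph [7], and Ralph and Wright [9]. Anitescu, Tseng, and Wright [2, Theorem 4] then found a finite termination property. If second-order points of $\mathrm{PF}(c_k)$, with $c_k\to\infty$, converge to a feasible point satisfying MPEC-LICQ, then all but finitely many of them are feasible. This is unusual for a smooth penalty. It does not come from an error bound, because $u^Tv$ can be as small as the squared distance to $M$. Which property of the orthant is responsible, and which other cones have it?

Two lines of earlier work bear on this question. The first concerns multipliers. Ding, Sun, and Ye [4] and Ye and Zhou [15] showed that, for semidefinite and second-order cones, the classical Karush–Kuhn–Tucker (KKT) conditions are more restrictive than strong stationarity; see also [14, 6]. A minimizer that violates these conditions cannot solve $\mathrm{PF}(c)$, so the failure of the penalty $u^Tv$ on these two families is essentially known. This reasoning does not cover cones for which multipliers always exist.

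The second line treats bilinear objectives $f=v^TBu$. Such an $f$ is nonnegative on $M$ exactly when $B$ is *cross-positive*, and $f+c\,u^Tv$ is nonnegative on $K\times K^*$ exactly when $(B+cI)K\subset K$. Schneider and Vidyasagar [12] proved that, for polyhedral cones, every cross-positive $B$ admits such a $c$, and they asked which cones have this property. Gritzmann, Klee, and Tam [5] showed that most cones lack it but that some nonpolyhedral cones have it. Bilinear objectives therefore do not single out the polyhedral cones.

We show that smooth objectives do, and that changing to another smooth penalty does not help. Section 2 gives definitions. Subsection 3.1 extends finite termination to all polyhedral cones, using the negative-curvature argument of [13, 2]. Subsection 3.2 contains the main geometric step: a uniform bound on the multipliers of certain projection problems forces $K$ to be polyhedral. Subsection 3.3 uses this to construct, for any nonpolyhedral cone, one objective for which all smooth penalties fail. Section 4 computes the worst-case penalty threshold for basic problems over pointed, solid polyhedral cones and presents two examples.

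Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones, and $\operatorname{ri}$ denotes the relative interior. A cone is *solid* if it has nonempty interior.

## 2. Assumptions and Background

### 2.1. Faces and the Constraint Qualification

For $u\in K$, let $F_K(u)$ be the smallest face of $K$ containing $u$. Since $u\in\operatorname{ri}F_K(u)$, any element of $K^*$ orthogonal to $u$ is orthogonal to all of $F_K(u)$. For $u\in K$ and $v\in K^*$, put
$$T(x)=\operatorname{span}F_K(u)\times\operatorname{span}F_{K^*}(v)\times\mathbb R^l .$$

**Definition 1.** *Let $x^*$ be feasible for (1), and let $I_g=\{i : g_i(x^*)=0\}$. MPEC-LICQ holds at $x^*$ if the projections onto $T(x^*)$ of the vectors $\nabla g_i(x^*)$, $i\in I_g$, and of all the vectors $\nabla h_i(x^*)$ are linearly independent.*

For the orthant this is the usual condition [2, Definition 2]. For a basic problem it holds at every feasible point.

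### 2.2. Optimality Conditions for PF(c)

Write $\ell(x,\lambda,\mu)=f(x)-\lambda^Tg(x)-\mu^Th(x)$. A feasible point $(x,\zeta)$ of $\mathrm{PF}(c)$ is a *first-order point* if there are multipliers satisfying the following conditions, where $\mu=\mu^--\mu^+$:
$$\nabla_x\ell(x,\lambda,\mu)+c\,(v,u,0)\in(K^*\cap u^\perp)\times(K\cap v^\perp)\times\{0\},\tag{3a}$$
$$0\le\lambda\perp g(x)+\zeta\mathbf 1,\qquad 0\le\mu^\pm\perp\zeta\mathbf 1\mp h(x),\tag{3b}$$
$$0\le c-\mathbf 1^T\lambda-\mathbf 1^T(\mu^++\mu^-)\perp\zeta.\tag{3c}$$
A feasible point $x$ of (1) is a *KKT point* if $(x,0)$ is a first-order point of $\mathrm{PF}(c)$ for some $c$. For the orthant, such points are strongly stationary [2, Theorem 2].

**Definition 2.** *Fix $C\ge0$. A first-order point $(x,\zeta)$ is a second-order point if, for some multipliers satisfying (3),*
$$d^T\nabla^2_{xx}\ell(x,\lambda,\mu)\,d+2c\,d_u^Td_v\ge-C\|d\|^2\tag{4}$$
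*for all $d=(d_u,d_v,d_w)\in T(x)$ orthogonal to those $\nabla g_i(x)$ and $\nabla h_i(x)$ whose constraints are active in (2).*

The allowance $C$ is borrowed from [2, Definition 7], and it stays fixed along any sequence. For a basic problem over any cone, each local minimizer of $\mathrm{PF}(c)$ is a second-order point with $C=0$, because short steps along $\pm d$ are feasible when $d\in T(x)$.

### 2.3. Finite Termination and Smooth Penalties

**Definition 3.** *The cone $K$ has the finite termination property if the following holds for every problem (1). Whenever $c_k\to\infty$, $(x^k,\zeta_k)$ is a second-order point of $\mathrm{PF}(c_k)$, and $x^k$ converges to a feasible point satisfying MPEC-LICQ, we have $\zeta_k=0$ and $(u^k)^Tv^k=0$ for all large $k$.*

In that case $x^k$ is a KKT point of (1) for all large $k$.

**Definition 4.** *A smooth penalty is a function $\Pi$, differentiable with locally Lipschitz gradient on a neighborhood of $K\times K^*$, such that $\Pi\ge0$ on $K\times K^*$ and $\Pi=0$ on $M$.*

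The parameter is absorbed into $\Pi$, so each function $c\,u^Tv$ with $c\ge0$ is a smooth penalty.

We use three classical facts.

- **(F1)** If $\psi$ is a finite convex function on a Euclidean space, then at almost every $y$ it is differentiable and $\sup\{\|\xi-\nabla\psi(y)\| : \xi\in\partial\psi(y')\}=O(\|y'-y\|)$ as $y'\to y$. This is part of the Alexandrov–Mignot theorem [11, Theorem 13.51].
- **(F2)** A closed convex set with nonempty interior is the intersection of its tangent half-spaces, meaning those that are the only supporting half-space at some boundary point [10, Theorem 18.8].
- **(F3)** For $u_0\in K$ and $v\in\mathbb R^m$ there is a Lipschitz curve $u:[0,\infty)\to K$ with $u(0)=u_0$ and $\dot u(t)+v\in K^*\cap u(t)^\perp$ for almost every $t$. This is the gradient flow of $u\mapsto u^Tv$ on $K$ [3, Théorème 3.1].

## 3. Finite Termination Results

### 3.1. Polyhedral Cones

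A polyhedral complementarity constraint can be rewritten over an orthant. If $K$ has more than $m$ facets, however, the standard rewriting violates MPEC-LICQ wherever $u=0$. We therefore work directly with faces.

**Theorem 1.** *Every polyhedral cone has the finite termination property.*

*Proof.* Take a sequence as in Definition 3, with limit $x^*$, and suppose that the conclusion fails for infinitely many $k$. After passing to a subsequence, it fails for every $k$, and the faces $F=F_K(u^k)$ and $G=F_{K^*}(v^k)$ do not depend on $k$. Write $T=T(x^k)$. Since $u^*\in F$ and $v^*\in G$, we have $T(x^*)\subset T$. By (3a),
$$\nabla_x\ell(x^k,\lambda^k,\mu^k)+c_k(v^k,u^k,0)\perp T.\tag{5}$$

For large $k$, (3b) gives $\lambda^k_i=0$ for $i\notin I_g$. Project (5) onto $T(x^*)$, which is orthogonal to $(v^*,u^*,0)$. MPEC-LICQ then yields
$$(\lambda^k,\mu^k)=o(c_k).\tag{6}$$
If $\zeta_k>0$, then for each $i$ at most one of $\mu_i^{+k}$ and $\mu_i^{-k}$ is nonzero, so (3c) gives $c_k=\|\lambda^k\|_1+\|\mu^k\|_1$. By (6), we must have $\zeta_k=0$ for large $k$.

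Divide (5) by $c_k$ and let $k\to\infty$. We obtain $v^*\perp F$ and $u^*\perp G$, and hence
$$F\perp F_{K^*}(v^*),\qquad G\perp F_K(u^*).\tag{7}$$
Fix $a\in F$ and $b\in G$. By MPEC-LICQ there is a bounded sequence $r^k\in T(x^*)$ such that $d^k=(a,-b,0)+r^k\in T$ is orthogonal to $\nabla g_i(x^k)$, $i\in I_g$, and to all $\nabla h_i(x^k)$. By (7), $(d^k_u)^Td^k_v=-a^Tb$. Thus (4) and (6) give $2c_k\,a^Tb\le o(c_k)$, so $a^Tb=0$.

It follows that $F\perp G$ and $(u^k)^Tv^k=0$, a contradiction. $\square$

### 3.2. A Multiplier Bound That Forces Polyhedrality

Call $(\hat u,d)\in K\times\mathbb R^m$ a *test pair* if $\|d\|\le\|\hat u\|$ and
$$-d^Tv\le\|u-\hat u\|\,\|v\|\qquad\text{for all }(u,v)\in M.\tag{8}$$
Positive multiples of test pairs are test pairs. By (8), the quadratic
$$q(u,v)=\tfrac12\|u-\hat u\|^2+\tfrac12\|v\|^2+d^Tv\tag{9}$$
is nonnegative on $M$, and it vanishes at $(\hat u,0)$. In other words, $(\hat u,0)$ is a projection of $(\hat u,-d)$ onto $M$. At this minimizer, condition (3a) reads $d+c\hat u\in K$.

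The next theorem says that only polyhedral cones allow one value of $c$ to serve for all test pairs. The proof has three steps. We show that the facets determine $K$, that each facet normal is isolated, and that there are finitely many of them.

**Theorem 2.** *Let $K$ be a closed convex cone. If there is $\kappa\ge1$ such that $d+\kappa\hat u\in K$ for every test pair $(\hat u,d)$, then $K$ is polyhedral.*

*Proof.* A test pair for $K$ as a cone in $\operatorname{span}K$ is also a test pair in $\mathbb R^m$. We may therefore assume that $K$ is solid. We may also assume that $m\ge3$ and $K\ne\mathbb R^m$, since otherwise $K$ is polyhedral.

Fix a unit vector $z\in\operatorname{int}K$ and set
$$\rho=\min\{z^Tn : n\in K^*,\ \|n\|=1\}\in(0,1].$$
For a unit vector $n\in K^*$, write $F_n=K\cap n^\perp$. Let $\mathcal N$ be the set of *facet normals*, that is, those $n$ with $\dim F_n=m-1$. If $n\in\mathcal N$ and $u\in\operatorname{ri}F_n$, then $n$ is the only unit vector of $K^*$ orthogonal to $u$.

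*Step 1: $K=\{u : u^Tn\ge0\text{ for all }n\in\mathcal N\}$.*

Write $K=\{y+tz : y\in z^\perp,\ t\ge\psi(y)\}$, where $\psi$ is a finite sublinear function on $z^\perp$. Let $y\neq0$ be a point as in (F1), and put $\hat u=y+\psi(y)z$. The subgradients of $\psi$ are uniformly bounded, so there is $\gamma>0$ with
$$\|\xi-\nabla\psi(y)\|\le\gamma\|y'-y\|\qquad\text{for all }y'\in z^\perp,\ \xi\in\partial\psi(y').$$
If $(u,v)\in M$ and $v\ne0$, then $u=y'+\psi(y')z$ and $v=t(z-\xi)$, where $\xi\in\partial\psi(y')$ and $0<t\le\|v\|$. For any $d$ orthogonal to $z-\nabla\psi(y)$, it follows that
$$-d^Tv=t\,d^T(\xi-\nabla\psi(y))\le\gamma\|d\|\,\|u-\hat u\|\,\|v\|.$$
Thus $(\hat u,d)$ is a test pair, and $\hat u+d/\kappa\in K$, for all sufficiently small such $d$. Hence $z-\nabla\psi(y)$ is a positive multiple of a facet normal.

These points $y$ are dense in $z^\perp$, and $\psi(y)=\nabla\psi(y)^Ty$ at each of them. By continuity, $\psi$ is the supremum of the corresponding linear functions. This proves Step 1.

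The closure $\overline{\mathcal N}$ is compact, and $z^Tn\ge\rho$ on it. Its convex conic hull is therefore closed, and by Step 1 this hull is $K^*$. So if $(u,v)\in M$, we can write $v=\sum_i\alpha_in_i$ with $\alpha_i>0$ and $n_i\in\overline{\mathcal N}$. Here $u\in F_{n_i}$ for each $i$, and $\rho\sum_i\alpha_i\le z^Tv\le\|v\|$. Consequently, (8) holds whenever
$$-d^Tn\le\rho\operatorname{dist}(\hat u,F_n)\qquad\text{for all }n\in\overline{\mathcal N}.\tag{10}$$

*Step 2: every point of $\mathcal N$ is isolated in $\mathcal N$.*

Suppose that $n_0\in\mathcal N$ is the limit of points $n_j\in\mathcal N\setminus\{n_0\}$. Choose $u_0\in\operatorname{ri}F_{n_0}$ and set
$$\eta_j=\frac{u_0^Tn_j}{z^Tn_j},\qquad d_j=u_0-\eta_jz .$$
Then $0<\eta_j\to0$, $d_j^Tn_j=0$, and $d_j^Tn_0<0$. The unit vectors $n\in K^*$ with $d_j^Tn<0$ satisfy $u_0^Tn<\eta_j$, so by compactness they converge uniformly to $n_0$.

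Let $\theta=\rho/(8\kappa)$. Fix a large $j$, and write $\bar n=n_j$, $\bar d=d_j$, and $F=F_{\bar n}$. Then $\bar d\in(\operatorname{span}F)\setminus F$, and
$$n\in\overline{\mathcal N},\quad \bar d^Tn<0\quad\Longrightarrow\quad\|n-\bar n\|\le\theta.\tag{11}$$

Apply (F2) to $F$ within its span. There is a relative boundary point $\bar u$ of $F$ at which the unit inner normal $\nu\in\operatorname{span}F$ is unique and satisfies $\bar d^T\nu<0$. Since $F$ is a cone, $\bar u^T\nu=0$. We may take $\bar u\ne0$: if $\bar u=0$, then $F$ is a half-space of dimension at least two, and any other relative boundary point will do. Rescale $\bar d$ so that $\bar d^T\nu=-1$.

For small $\tau>0$, put
$$\hat u=\bar u+\tau\nu,\qquad d=2\kappa\tau\bar d.$$
The tangent cone to $F$ at $\bar u$ is the half-space with inner normal $\nu$. Hence, for small $\tau$, the face $F$ contains the ball in $\operatorname{span}F$ with center $\hat u$ and radius $\tau/2$. Also, $\|d\|\le\|\hat u\|$ for small $\tau$.

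We verify (10). Only vectors $n$ with $\bar d^Tn<0$ need attention. Write such an $n$ as $n'+\beta\bar n$ with $n'\in\operatorname{span}F$. Then $n'$ is nonzero and is nonnegative as a functional on $F$. By (11), $\|n'\|\le\theta$ and $\beta>0$. There are two cases.

(i) Suppose that $-2\theta<\bar d^Tn<0$. Every $u\in F_n$ satisfies $u^Tn'=-\beta u^T\bar n\le0$, whereas the ball just found gives $\hat u^Tn'\ge\tau\|n'\|/2$. Thus $\operatorname{dist}(\hat u,F_n)\ge\tau/2$. Since $-d^Tn\le4\kappa\tau\theta=\rho\tau/2$, the inequality in (10) holds.

(ii) Suppose that $\bar d^Tn\le-2\theta$. If $\bar u^Tn=0$, uniqueness of the normal would give $n'=\|n'\|\nu$ and hence $\bar d^Tn=-\|n'\|\ge-\theta$, which is false. So $\bar u^Tn>0$. The vectors $n$ in this case form a compact set independent of $\tau$, so $\bar u^Tn\ge\delta$ on this set for some $\delta>0$. Then $\operatorname{dist}(\hat u,F_n)\ge\hat u^Tn\ge\delta-\tau$, while $-d^Tn\le2\kappa\tau\|\bar d\|$. The inequality in (10) again holds for small $\tau$, uniformly in $n$.

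Thus $(\hat u,d)$ is a test pair, and $d+\kappa\hat u\in K\cap\operatorname{span}F=F$. But $(d+\kappa\hat u)^T\nu=-\kappa\tau<0$. This contradiction proves Step 2.

*Step 3: $\mathcal N$ is finite.*

Suppose not, and choose a unit vector in the relative interior of each facet. By compactness there are distinct $n,\bar n\in\mathcal N$ whose chosen vectors $u,\bar u$ satisfy
$$\|n-\bar n\|<\rho/\kappa,\qquad u^T\bar u>0.\tag{12}$$
Let $p$ be the projection of $u$ onto $F_{\bar n}$. Then $p\ne0$ because $u^T\bar u>0$, and $p\ne u$ because $u^T\bar n>0$.

By Step 2, the set $\overline{\mathcal N}\setminus\{\bar n\}$ is compact, and $\bar u$ has a positive inner product with each of its elements. For large $R$, the vector $\bar d=R\bar u-\bar n$ therefore has a nonnegative inner product with each of them, while $\bar d^T\bar n=-1$. For small $\tau>0$, put
$$\hat u=p+\tau(u-p),\qquad d=\rho\tau\|u-p\|\,\bar d.$$
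Since $\operatorname{dist}(\hat u,F_{\bar n})=\tau\|u-p\|$, condition (10) holds. Since $p\ne0$, we also have $\|d\|\le\|\hat u\|$ for small $\tau$. Hence $(d+\kappa\hat u)^T\bar n\ge0$.

Using $u^Tn=p^T\bar n=0$ and $p^Tn\ge0$, we obtain
$$\rho\|u-p\|\le\kappa\,u^T\bar n\le\kappa\,(u-p)^T(\bar n-n)\le\kappa\|u-p\|\,\|\bar n-n\|.$$
This contradicts (12). So $\mathcal N$ is finite, and $K$ is polyhedral by Step 1. $\square$

### 3.3. Nonpolyhedral Cones

For a nonpolyhedral cone, Theorem 2 supplies a different bad objective for each value of the parameter. We now place rescaled copies of these objectives in disjoint annuli. The restriction $\|d\|\le\|\hat u\|$ keeps their sum smooth, and Lemma 1 in the appendix lets us treat all smooth penalties at once.

**Theorem 3.** *Let $K\subset\mathbb R^m$ be a nonpolyhedral closed convex cone. There is a coercive function $f\in C^\infty(\mathbb R^{2m})$ with the following properties.*

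*(a) $f(0)=0$, and $f>0$ on $M\setminus\{0\}$.*

*(b) For every smooth penalty $\Pi$, the function $f+\Pi$ takes negative values at points of $K\times K^*$ arbitrarily close to $0$.*

*(c) For the basic problem with objective $f$ and every $c\ge0$, the problem $\mathrm{PF}(c)$ has global minimizers, and none of them lies in $M$. They converge to $0$ as $c\to\infty$.*

*Proof.* For $k\ge1$, let $\sigma_k=4^{-k}$ and $\kappa_k=k\sigma_k^{2-k}$. By Theorem 2 there is a test pair $(\hat u_k,d_k)$ with $\|\hat u_k\|=1$ and $d_k+\max\{1,\kappa_k\}\hat u_k\notin K$. In particular, $d_k+\kappa_k\hat u_k\notin K$, so there is a unit vector $v_k\in K^*$ with
$$(d_k+\kappa_k\hat u_k)^Tv_k<0.\tag{13}$$
Let $q_k$ be the quadratic (9) for this pair.

Take a $C^\infty$ function $\chi\ge0$ on $\mathbb R^{2m}$ that equals $1$ near $0$ and vanishes outside the ball of radius $1/2$. Define
$$f_k(x)=\chi\big(x-(\hat u_k,0)\big)\,q_k(x),\qquad f_0(x)=\sum_{k\ge1}\sigma_k^k\,f_k(x/\sigma_k).$$
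Since $\|d_k\|\le1$, the derivatives of order $j$ of the $k$th summand are $O(\sigma_k^{k-j})$, with a constant independent of $k$. Hence $f_0\in C^\infty$. The summands are supported in the disjoint annuli $\sigma_k/2\le\|x\|\le3\sigma_k/2$. Because $M$ is a cone and $q_k\ge0$ on $M$, we have $f_0\ge0$ on $M$.

Let $P(u,v)=u^Tv+\|v\|^2$. At the point $\sigma_k(\hat u_k,tv_k)\in K\times K^*$, with $k$ fixed and $t\downarrow0$,
$$f_0+kP=t\,\sigma_k^k\,(d_k+\kappa_k\hat u_k)^Tv_k+O(t^2).$$
By (13), we can choose such a point $y^k$, with $0<t<1$, for which
$$\delta_k:=-f_0(y^k)-kP(y^k)>0 .$$
The points $y^k$ lie in the unit ball and converge to $0$.

Next choose a coercive $C^\infty$ function $r$ with $r(0)=0$, $r>0$ elsewhere, and $r(y^k)<\delta_k$ for all $k$. For example, take
$$r(x)=r_\infty(x)+\sum_{j\ge0}\varepsilon_j\,\omega(4^jx).$$
Here $r_\infty$ and $\omega$ are smooth and nonnegative, $r_\infty$ is coercive and positive exactly when $\|x\|>1$, and $\omega$ is positive exactly when $1/4<\|x\|<2$. Each term of the series is nonzero at only finitely many $y^k$, so sufficiently small $\varepsilon_j>0$ meet all the requirements. The function $f=f_0+r$ is coercive and satisfies (a).

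Let $\Pi$ be a smooth penalty, and let $L$ be a Lipschitz constant for $\nabla\Pi$ on the part of $K\times K^*$ in the closed unit ball. By Lemma 1, $\Pi\le LP$ on this set. For all $k\ge L$,
$$f(y^k)+\Pi(y^k)\le f_0(y^k)+r(y^k)+kP(y^k)<0,$$
which proves (b).

Finally, global minimizers of $\mathrm{PF}(c)$ exist by coercivity. Their value is negative by (b), so by (a) they are not in $M$. They all lie in the bounded set $\{f<0\}$ and satisfy $c\,u^Tv\le-\min f$. As $c\to\infty$, every accumulation point therefore belongs to $M$ and has $f\le0$. By (a), it is $0$. $\square$

Combining the two directions answers the question of Section 1.

**Corollary 1.** *For a closed convex cone $K\subset\mathbb R^m$, the following are equivalent.*

*(a) $K$ is polyhedral.*

*(b) $K$ has the finite termination property.*

*(c) For every coercive $f\in C^\infty(\mathbb R^{2m})$ there is a smooth penalty $\Pi$, which may depend on $f$, such that some global minimizer of $f+\Pi$ over $K\times K^*$ lies in $M$.*

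*Proof.* Theorem 1 gives (a)$\Rightarrow$(b), and Theorem 3 gives (c)$\Rightarrow$(a).

Assume (b), and let $x^k$ minimize $f+k\,u^Tv$ over $K\times K^*$. The inequality $f(x^k)+k(u^k)^Tv^k\le f(0)$ shows that a subsequence converges to a point of $M$. The $x^k$ are second-order points, so one of them lies in $M$. This proves (c). $\square$

## 4. Discussion and Examples

### 4.1. The Size of the Threshold

One might try to recover finite termination by replacing a curved cone with a polyhedral approximation. The following result measures the cost. For a pointed, solid polyhedral cone $K$, let $\sigma(K)$ be the smallest positive value of $a^Tb$, where $a$ and $b$ are unit generators of extreme rays of $K$ and $K^*$, respectively.

**Proposition 1.** *Consider basic problems over a pointed, solid polyhedral cone $K$. Let $L>0$, and take $C=0$ in Definition 2.*

*(a) If $\nabla^2f\preceq LI$ on $K\times K^*$ and $c>L/\sigma(K)$, then every second-order point of $\mathrm{PF}(c)$ lies in $M$.*

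*(b) If $0\le c<L/\sigma(K)$, there is a quadratic $f$ with $\nabla^2f=LI$ for which $\mathrm{PF}(c)$ has a strict local minimizer outside $M$.*

*Proof.* (a) If $u^Tv>0$, the faces $F_K(u)$ and $F_{K^*}(v)$ contain unit extreme generators $a$ and $b$ with $a^Tb\ge\sigma(K)$. Taking $d=(a,-b)$ in (4) gives $c\,\sigma(K)\le L$.

(b) Let $a$ and $b$ attain $\sigma(K)$. Choose $\tilde b\in K^*$ exposing the ray through $a$, and $\tilde a\in K$ exposing the ray through $b$. Set
$$f(u,v)=\tfrac L2\|(u-a,v-b)\|^2+(\tilde b-cb)^Tu+(\tilde a-ca)^Tv.$$
At $(a,b)$ the gradient of $f+c\,u^Tv$ is $(\tilde b,\tilde a)$. This point is therefore a first-order point with critical cone $\mathbb Ra\times\mathbb Rb$. On this cone the Hessian has eigenvalues $L\pm c\,\sigma(K)>0$, so the second-order sufficient conditions hold. $\square$

For the orthant, $\sigma(K)=1$ in every dimension. For the cone generated by the vectors $(1,\cos(2\pi j/N),\sin(2\pi j/N))$, $j=1,\dots,N$, direct calculation gives
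$$\sigma(K)=\frac{\cos(\pi/N)-\cos(3\pi/N)}{\sqrt{2+2\cos^2(\pi/N)}}\sim\frac{2\pi^2}{N^2}.$$
For this approximation of the second-order cone, the worst-case threshold grows quadratically in the number of facets.

### 4.2. Examples

On a curved cone, a single test pair can suffice.

*Example 1.* Let $K=\{u\in\mathbb R^3 : u_1\ge\|(u_2,u_3)\|\}$, $\hat u=(1,1,0)$, and $d=(0,0,1)$. Inequality (8) is clear if $u=0$ or $v=0$. Otherwise $u=\alpha(1,\cos t,\sin t)$ and $v=\beta(1,-\cos t,-\sin t)$ with $\alpha,\beta>0$. Then $-d^Tv=\beta\sin t$ and $\|u-\hat u\|\ge|\sin t|$, so (8) holds here too.

However, $d+\kappa\hat u=(\kappa,\kappa,1)\notin K$ for every $\kappa$. By Lemma 1, $d+\nabla_v\Pi(\hat u,0)\notin K$ for every smooth penalty $\Pi$. Thus $(\hat u,0)$ minimizes the strongly convex quadratic (9) over $M$, but it is not a stationary point of any smoothly penalized problem.

Example 1 rests on the fact that $K+\mathbb R\hat u$ is not closed. Characterizations of polyhedrality by the closedness of such sets go back to Klee [8], and they might suggest that every nonpolyhedral cone has a minimizer without multipliers. The next example shows that this is false for $C^2$ objectives.

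*Example 2.* For $j\ge0$, let $t_j=2^{-j^2}$ and $s_j=\sqrt{t_jt_{j+1}}$, so that $s_j/t_{j+1}\to\infty$ and $t_j/s_j\to\infty$. Let $\psi$ be the even, continuous convex function on $[-1,1]$ with $\psi(0)=0$ and slope $s_j$ on $(t_{j+1},t_j)$. With $\psi^*$ denoting its conjugate, put
$$a(t)=(1,t,\psi(t)),\qquad b(s)=(\psi^*(s),-s,1).$$
Let $K$ be the convex cone generated by the vectors $a(t)$, $|t|\le1$. It is closed and has infinitely many extreme rays. We have $b(s)\in K^*$, and $a(\pm t)\perp b(\pm s_j)$ for $t\in\{t_j,t_{j+1}\}$, with matching signs. Moreover,
$$0\le\psi(t_j)\le s_jt_j,\qquad 0\le\psi^*(s_j)\le s_jt_{j+1}.\tag{14}$$

We claim that every local minimizer $(u,v)$ of a $C^2$ function $f$ over $M$ is a KKT point. Write $(p,q)=\nabla f(u,v)$. Varying $u$ within $K\cap v^\perp$, and then $v$ within $K^*\cap u^\perp$, gives
$$p\in\operatorname{cl}(K^*+\mathbb Rv)\cap u^\perp,\qquad q\in\operatorname{cl}(K+\mathbb Ru)\cap v^\perp.\tag{15}$$
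If both closures can be removed, then (3a) holds for large $c$.

The cone $K$ is locally polyhedral away from the ray through $e_1=a(0)$. Hence $K+\mathbb Ru$ is closed unless $u=\alpha e_1$ with $\alpha>0$. In that case $v=\beta e_3$ with $\beta\ge0$, where $e_3=b(0)$, and the closure of $K+\mathbb Ru$ is $\{q_3\ge0\}$. The set itself contains $\{q_3>0\}$ and $\mathbb Re_1$. It therefore suffices to show that $q_3=0$ implies $q_2=0$.

- If $\beta>0$, then by (14), moving to the feasible points $(\alpha a(\pm t_{j+1}),\beta b(\pm s_j))$ changes $f$ by $\mp\beta q_2s_j+o(s_j)$. Hence $q_2=0$.
- If $\beta=0$, then (15) gives $p\in\mathbb R_+e_3$. Moving to $(\alpha a(\pm t_{j+1}),t_{j+1}b(\pm s_j))$ changes $f$ by $\mp q_2s_jt_{j+1}+O(t_{j+1}^2)$. Again $q_2=0$.

Similarly, $K^*+\mathbb Rv$ is closed unless $v=\beta e_3$ with $\beta>0$. In that case $u=\alpha e_1$ with $\alpha\ge0$, and it suffices to show that $p_1=0$ implies $p_2=0$.

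- If $\alpha>0$, moving to $(\alpha a(\pm t_j),\beta b(\pm s_j))$ changes $f$ by $\pm\alpha p_2t_j+o(t_j)$. Hence $p_2=0$.
- If $\alpha=0$, then (15) gives $q\in\mathbb R_+e_1$. Moving to $(s_ja(\pm t_j),\beta b(\pm s_j))$ changes $f$ by $\pm p_2s_jt_j+O(s_j^2)$. Again $p_2=0$.

This proves the claim. For this cone, every local solution of every basic problem has multipliers, and yet Theorem 3 provides a basic problem for which no smooth penalty is exact.

## A. A Technical Lemma

The lemma shows that, to first order along $K\times\{0\}$, every smooth penalty is dominated on bounded sets by a multiple of $u^Tv$.

**Lemma 1.** *Let $K$ be a closed convex cone, $\Pi$ a smooth penalty, and $B\subset\mathbb R^{2m}$ a closed ball centered at $0$. Suppose that $\nabla\Pi$ is $L$-Lipschitz on $B\cap(K\times K^*)$. Then, for all $(u,v)\in B\cap(K\times K^*)$,*
$$Lu-\nabla_v\Pi(u,0)\in K\qquad\text{and}\qquad\Pi(u,v)\le L\big(u^Tv+\tfrac12\|v\|^2\big).$$

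*Proof.* Write $\Phi(u)=\nabla_v\Pi(u,0)$. For $u\in K$ and $s\in K^*$, the function $t\mapsto\Pi(u,ts)$ is nonnegative for $t\ge0$ and vanishes at $t=0$. If $s\perp u$, it vanishes for all $t\ge0$. Therefore
$$\Phi(u)\in K,\qquad\Phi(u)\perp K^*\cap u^\perp.\tag{16}$$

Fix $u_0\in K$ with $(u_0,0)\in B$, and fix any $v\in K^*$. Let $u(t)$ be the curve in (F3), and put $s(t)=\dot u(t)+v$. Almost everywhere,
$$\tfrac12\tfrac{d}{dt}\|u\|^2=-u^Tv\le0 .$$
Thus $(u(t),0)$ stays in $B$, and $\int_0^\infty u(t)^Tv\,dt<\infty$. Along some sequence $t_j\to\infty$, the points $u(t_j)$ therefore converge to a point $u_\infty\in K\cap v^\perp$.

Let $\phi(t)=\Phi(u(t))$. This curve is Lipschitz, and $\|\dot\phi\|\le L\|\dot u\|$ almost everywhere. For almost every $t>0$, (16) shows that the functions
$$t'\mapsto u(t')^Ts(t)\qquad\text{and}\qquad t'\mapsto\phi(t')^Ts(t)$$
are nonnegative and vanish at $t'=t$. Hence $\dot u^Ts=\dot\phi^Ts=0$ almost everywhere. Since $v=s-\dot u$,
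$$\tfrac d{dt}(Lu-\phi)^Tv=-L\|\dot u\|^2+\dot\phi^T\dot u\le0.$$
Using (16) once more, we obtain
$$(Lu_0-\Phi(u_0))^Tv\ge(Lu_\infty-\Phi(u_\infty))^Tv=0.$$
As $v\in K^*$ was arbitrary, $Lu_0-\Phi(u_0)\in K$.

The second assertion follows from the first and the Taylor bound $\Pi(u,v)\le\Phi(u)^Tv+\frac L2\|v\|^2$. $\square$

## References

1. M. Anitescu, *On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 15 (2005), pp. 1203–1236.
2. M. Anitescu, P. Tseng, and S. J. Wright, *Elastic-mode algorithms for mathematical programs with equilibrium constraints: Global convergence and stationarity properties*, Mathematical Programming, 110 (2007), pp. 337–371.
3. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
4. C. Ding, D. Sun, and J. J. Ye, *First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints*, Mathematical Programming, 147 (2014), pp. 539–579.
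5. P. Gritzmann, V. Klee, and B.-S. Tam, *Cross-positive matrices revisited*, Linear Algebra and its Applications, 223/224 (1995), pp. 285–305.
6. W. Hou, Y. Peng, and C. Ding, *An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications*, arXiv:2611.14885, 2026.
7. X. M. Hu and D. Ralph, *Convergence of a penalty method for mathematical programming with complementarity constraints*, Journal of Optimization Theory and Applications, 123 (2004), pp. 365–390.
8. V. Klee, *Some characterizations of convex polyhedra*, Acta Mathematica, 102 (1959), pp. 79–107.
9. D. Ralph and S. J. Wright, *Some properties of regularization and penalization schemes for MPECs*, Optimization Methods and Software, 19 (2004), pp. 527–556.
10. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
11. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
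12. H. Schneider and M. Vidyasagar, *Cross-positive matrices*, SIAM Journal on Numerical Analysis, 7 (1970), pp. 508–519.
13. S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 11 (2001), pp. 918–936.
14. G. Wachsmuth, *Strong stationarity for optimization problems with complementarity constraints in absence of polyhedricity*, Set-Valued and Variational Analysis, 25 (2017), pp. 133–175.
15. J. J. Ye and J. Zhou, *First-order optimality conditions for mathematical programs with second-order cone complementarity constraints*, SIAM Journal on Optimization, 26 (2016), pp. 2820–2846.
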